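# Hurdle's scheduling problem under general demand: A convex solution approach and two extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hurdle (1973a) asked for the dispatching rate and the fleet size that minimize the cost of a shuttle line with a fixed cycle time, identical buses, and deterministic demand. Fan (2020) proposed closed-form answers for demand that produces a single queue. This paper allows any arrival rate that is bounded and bounded away from zero, with any number of peaks and queues, and requires all patrons to be served by the end of the day. We relax the problem to a convex one and characterize its unique solution by a time-varying price of a seat. The resulting schedule always exceeds the optimal cost by at most half the fixed cost of one bus. It is the unique global optimum if, during queues, the price is at least half the time needed to fill a bus. These results correct Fan's dispatching formula and, under a non-degeneracy condition, extend his fleet-size equation to several queues. Solving the continuum model exactly for all inputs is shown to be NP-hard. Two extensions then address whole buses, with no continuum approximation. First, the minimum waiting and operating cost is convex in the number of buses, and for a finite list of patrons the optimal fleet and timetable can be found in strongly polynomial time. Second, when the reciprocal of the arrival rate has bounded variation, the error of the continuum model obeys an explicit bound that does not depend on the number of trips.

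**Keywords**: scheduling; fleet size; queueing; continuum approximation; convex duality; minimum cost flow

## 1. Introduction

A transit operator must decide how many buses to own and when to dispatch them. The two decisions are linked because a dispatched bus is unavailable for a whole cycle. A small fleet leaves patrons in queue during the peak, while a large one idles for the rest of the day. We first review the work on this trade-off and then state what this paper adds.

### 1.1. Literature review

One group of studies uses continuum approximation (CA), in which dispatches are described by a rate. Newell (1971) derived the square-root rule for that rate, and Salzborn (1972) added the circulation of a fleet. Hurdle (1973a) allowed queues and priced the fleet. He derived properties that an optimal rate must have, and bounded the optimal fleet size. His companion paper solved examples and suggested suboptimal schedules for difficult cases (Hurdle, 1973b). Chen et al. (2020) studied modular vehicles without fleet sizing. The work closest to ours is Fan (2020), who applied the calculus of variations to Hurdle's problem with one queue. Table 1 compares the main CA studies.

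**Table 1. CA-based studies of dispatching and fleet sizing.**

| Works | Main results | Limitations |
|---|---|---|
| Newell (1971) | Square-root rule | No fleet constraint |
| Salzborn (1972) | Minimum fleet and its dispatching rate | No queues |
| Hurdle (1973a, b) | Properties of optimal rates; fleet bounds | No general solution |
| Fan (2020) | Formulas for the rate and the fleet size | One queue; formulas not always optimal (Section 3.4) |
| **This paper** | Any number of queues; optimality certificate; error bounds | Exact for the CA model under a price condition |

A second group schedules individual vehicles. Oversaturated lines are commonly modeled by integer programs and solved heuristically (e.g., Niu and Zhou, 2013). Daudet and Meunier (2017) studied returning shuttles with loading times. They approximated the maximum waiting time, in time exponential in the fleet size, and left the average waiting time open.

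Without loading times, buses are batching machines and patrons are jobs of equal length. Baptiste (2000) minimized the total completion time on one such machine. For parallel machines, Condotta et al. (2010) and Koehler and Khuller (2013) gave polynomial algorithms for deadline feasibility, maximum lateness, and the number of batches. For capacity one, Brucker and Kravchenko (2008) used linear programming, and Dürr and Hurand (2006) obtained a network formulation in cumulative counts. We know of no earlier polynomial algorithm for the total waiting time when both the capacity and the fleet size are part of the input.

### 1.2. What remains unsettled in Hurdle's problem

Three points motivate this paper.

i. The known formulas come from necessary conditions. Hurdle's cost changes its form when a queue appears, so such conditions do not establish global optimality.

ii. The queue pattern is assumed in advance. Yet even a single demand peak can produce several queues, because a shortage of buses recurs one cycle later.

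iii. To our knowledge, no bound relates the optimum of Hurdle's model to the best timetable of whole buses.

### 1.3. Contributions of this paper

All results concern one line with identical buses, a fixed cycle time, and known demand.

i. A convex relaxation is solved by necessary and sufficient conditions for arrival rates of any shape that are bounded and bounded away from zero. Its schedule is within half the fixed cost of one bus of Hurdle's optimum, and is the unique optimum under a price condition (Theorem 1).

ii. Under a non-degeneracy condition, the price and the fleet-size equation are obtained in closed form for any queue pattern (Theorem 2). Fan's equation is the case of one queue.

iii. The exact solution of Hurdle's model for all inputs is NP-hard (Theorem 3).

iv. The whole-bus problem has an exact convex formulation, and is solved by minimum cost flows for a finite list of patrons (Theorem 4). Under a bounded-variation assumption, its optimum is explicitly bounded in terms of the continuum solution (Theorem 5).

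Section 2 restates the problem, Section 3 solves it, and Section 4 presents the extensions. Section 5 concludes.

## 2. Restatement of the scheduling problem

A line operates during $[0,E]$ with cycle time $T$ and buses of $c$ seats. Patrons arrive at the critical stop at rate $f(t)$, which is measurable, bounded, and bounded away from zero. The operator owns $M$ seats at a cost of $\gamma>0$ each, and dispatches seats at an integrable rate $g(t)$ at a cost of $\lambda>0$ each. Costs are measured in waiting time, so the fixed cost of one bus is $c\gamma$.

Capital letters denote cumulative functions, e.g., $G(t)=\int_0^t g$. All rates, counts, and queues are zero for $t<0$. We write $|X|$ for Lebesgue measure and $x^+=\max\{x,0\}$. The queue produced by $g$ is

$$Q_g(t)=\max_{0\le s\le t}\,[F(t)-F(s)-G(t)+G(s)].$$

Hurdle's problem is

$$\text{minimize}_{g,M}\quad \mathcal J(g,M)=\gamma M+\int_0^E[\lambda g(t)+w(t)]\,dt \tag{1a}$$

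subject to:

$$G(t)-G(t-T)\le M,\quad t\in[0,E], \tag{1b}$$

$$w(t)=\begin{cases} cf(t)/(2g(t)), & Q_g(t)=0,\\ c/2+Q_g(t), & Q_g(t)>0,\end{cases} \tag{1c}$$

$$g\ge0,\qquad Q_g(E)=0. \tag{1d}$$

The last condition says that everyone is served. It is implicit in Fan (2020), where the day ends in a period without a queue. Let $\mathcal J^*$ be the infimum of (1).

Fan assumes one queue $(t_q,t_d)$, of duration $\mathcal T_q=t_d-t_q$, and sets $I=\lfloor\mathcal T_q/T\rfloor$. For the cycle preceding the queue, his Eq. (12) prescribes

$$g(t)=\max\left\{f(t),\sqrt{\frac{cf(t)}{2(\gamma+I'\lambda)}}\right\}, \tag{2}$$

with $I'=I+2$ in the first part of that cycle and $I'=I+1$ in the rest. His Eq. (13) fixes the fleet size through

$$\gamma=\frac{I(I+1)}2T+(I+1)(\mathcal T_q-IT). \tag{3}$$

Off-peak, both Hurdle and Fan use Newell's rate $h_0=\max\{f,\sqrt{cf/(2\lambda)}\}$.

## 3. Mathematical solutions

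This section derives the dispatching rate (Section 3.1) and the fleet size (Section 3.2). It then proves the hardness result (Section 3.3) and gives two examples (Section 3.4).

### 3.1. The optimal dispatching rate

We take as the decision variable a *planned* rate $h\ge f$. Each planned seat is dispatched as soon as the fleet permits. The backlog of planned seats is then

$$Q_{h,M}(t)=\max_{j=0,1,2,\dots}\,[H(t)-H(t-jT)-jM],\qquad M\ge 0. \tag{4}$$

Only $j\le\lceil E/T\rceil$ matter. The backlog is continuous in $t$, nondecreasing in $h$, and convex in $(h,M)$. The dispatched seats $G=H-Q_{h,M}$ satisfy

$$G(t)=\min_{j\ge0}\,[H(t-jT)+jM]=\min\{H(t),\,G(t-T)+M\}. \tag{5}$$

Define the *queueing set* $S$ and the *binding set* $Z$ of $(h,M)$ by

$$S=\{t\in[0,E]:Q_{h,M}(t)>0\},\qquad Z=\{t\in[0,E]:G(t)-G(t-T)=M\}.$$

By (5), $S\subseteq Z$. Our relaxation is the convex problem

$$\text{minimize}_{h,M}\quad \mathcal R(h,M)=\gamma M+\int_0^E\left[\lambda h+\frac{cf}{2h}+Q_{h,M}\right]dt \tag{6}$$

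subject to $h\ge f$, $M\ge0$, and $Q_{h,M}(E)=0$. Its optimal value is denoted $\mathcal R^*$.

**Lemma 1.**

(a) Let $M\ge0$, and let $Q\ge0$ vanish for $t<0$. If $H-Q$ satisfies (1b) in place of $G$, then $Q\ge Q_{h,M}$.

(b) For each feasible $(g,M)$ of (1) there is an $h$ such that $(h,M)$ is feasible for (6), $G=H-Q_g$, $h=f$ a.e. on $\{Q_g>0\}$, and

$$\mathcal J(g,M)=\gamma M+\int_0^E\left[\lambda h+\frac{cf}{2h}+Q_g\right]dt\ \ge\ \mathcal R(h,M).$$

(c) For each feasible $(h,M)$ of (6), the schedule (5) is feasible for (1). It has $g=h$ a.e. outside $S$ and $g(t)=g(t-T)$ a.e. on $S$, and

$$\mathcal J(g,M)\le\mathcal R(h,M)+\frac c2\int_S\left(1-\frac fh\right)dt.$$

**Proof.** (a) Iterate the inequality $Q(t)\ge Q(t-T)+H(t)-H(t-T)-M$, which also holds for $t<0$, and use $Q\ge0$.

(b) Let $K(t)=\max_{s\le t}[G(s)-F(s)]$, the cumulative number of vacant seats. It is nondecreasing and absolutely continuous, and $Q_g=F+K-G$. Put $h=f+K'$, so that $G=H-Q_g$.

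Where $Q_g>0$, $K$ is locally constant and $h=f$. Where $Q_g=0$, we have $Q_g'=0$ a.e., so $g=h\ge f$ a.e. In both cases $w=cf/(2h)+Q_g$. Also $G(E)=H(E)$. Part (a) gives $Q_g\ge Q_{h,M}$, which completes the claim.

(c) Write $Q=Q_{h,M}$. By (5), $G$ is nondecreasing, absolutely continuous, and satisfies (1b). Since $h\ge f$,

$$Q_g(t)\le\max_{s\le t}\,[Q(t)-Q(s)]\le Q(t).$$

Hence $Q_g(E)=0$. Outside $S$ we have $Q_g=0$ and $g=h$ a.e., so $w=cf/(2h)$. On the open set $S$ we have $G(t)=G(t-T)+M$. There $w\le c/2+Q$ a.e., because $g\ge f$ a.e. wherever $Q_g=0$. Integrating and using $G(E)=H(E)$ gives the bound. ∎

**Theorem 1.**

(i) Problem (6) has a unique solution $(h^*,M^*)$. A feasible pair $(h,M)$ is that solution if and only if there is a nonnegative measure $\mu$ on $[0,E]$ such that, with the *seat price* $p(t)=\lambda+\mu\big((t,t+T]\big)$,

$$\mu \text{ is concentrated on } Z \text{ and has total mass } \gamma, \tag{7a}$$

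$$t+p(t)\text{ is nondecreasing on }(0,E)\text{ and constant on each component of }S, \tag{7b}$$

$$h(t)=\max\left\{f(t),\sqrt{\frac{cf(t)}{2p(t)}}\right\}\quad\text{a.e.} \tag{7c}$$

(ii) Let $g^*$ be the schedule (5) of this solution, i.e., $g^*=h^*$ outside $S$ and $g^*(t)=g^*(t-T)$ on $S$. Then

$$\mathcal R^*\le\mathcal J^*\le\mathcal J(g^*,M^*)\le\mathcal R^*+\Delta,\qquad \Delta=\frac c2\int_S\left(1-\sqrt{\frac{2pf}{c}}\right)^{+}dt\le\frac{c\gamma}2. \tag{8}$$

(iii) If $p\ge c/(2f)$ a.e. on $S$, then $(g^*,M^*)$ is the unique global optimum of (1). This holds in particular if $f\ge c/(2\lambda)$ on $S$.

**Proof.** *Existence.* Replacing $h$ by $\min\{h,h_0\}$, and then $M$ by $\min\{M,H_0(E)\}$, preserves feasibility and does not increase $\mathcal R$. The remaining set of pairs is weakly compact in $L^2\times\mathbb R$. Along a weakly convergent sequence, $H$ and $Q_{h,M}$ converge pointwise and boundedly. The term $\int cf/(2h)$ is convex and continuous on this set, hence weakly lower semicontinuous. So a minimizer exists.

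*Uniqueness.* Strict convexity of $cf/(2h)$ determines $h$. Suppose that $M_1$ and $M_2=M_1+2\delta$ are both optimal, with $\delta>0$. Convexity and continuity then force

$$2Q_{h,M_1+\delta}(t)=Q_{h,M_1}(t)+Q_{h,M_2}(t)\quad\text{for all }t.$$

The function $Q_{h,M_1}$ is not identically zero, since otherwise $M_1$ would be strictly cheaper. As it starts from zero, it takes a value in $(0,\delta)$ at some $t$. By (4), the other two backlogs vanish at that $t$, a contradiction.

*Optimality conditions.* We use the Lagrange multiplier theorem (Luenberger, 1969, Sections 8.3–8.4) in the following form. Let $\Phi$ be a real convex function on a convex set $\Omega$. Let $\Gamma:\Omega\to C[0,E]$ be affine, and suppose that $\Gamma(x_1)<0$ throughout $[0,E]$ for some $x_1\in\Omega$. Then a point $x$ with $\Gamma(x)\le0$ minimizes $\Phi$ under this constraint if and only if it minimizes $\Phi+\int\Gamma\,d\mu$ over $\Omega$ for some finite measure $\mu\ge0$ concentrated on $\{\Gamma(x)=0\}$.

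Let $\Omega$ consist of the triples $(h,Q,M)$ with $h\ge f$ integrable, $Q\ge0$ continuous, $Q(0)=Q(E)=0$, and $M\in\mathbb R$. Let $\Phi$ be the objective of (6) with $Q$ in place of $Q_{h,M}$, and let

$$\Gamma(t)=H(t)-Q(t)-H(t-T)+Q(t-T)-M.$$

A large $M$ makes $\Gamma$ negative. The constraint at $t=0$ gives $M\ge0$. By Lemma 1(a), this problem is equivalent to (6), with $Q=Q_{h,M}$ at the optimum. By Fubini's theorem,

$$\Phi+\int\Gamma\,d\mu=\big(\gamma-\mu([0,E])\big)M+\int_0^E\left[ph+\frac{cf}{2h}\right]dt+\int_{(0,E)}Q\,d\nu,$$

where $\nu(X)=|X|+\mu(X+T)-\mu(X)$ is the Stieltjes measure of $t+p(t)$.

The three terms are minimized separately. The first has a minimum exactly when $\mu$ has mass $\gamma$. The second is minimized exactly by (7c). The third is minimized by $Q_{h,M}$ exactly when $\nu\ge0$ on $(0,E)$ and $\nu(S)=0$, which is (7b). This proves (i).

*Parts (ii) and (iii).* Lemma 1(b, c) and (7c) give (8), apart from the last inequality. That inequality follows from $\nu(S)=0$, which yields $|S|\le\mu(S)\le\gamma$.

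Under the condition in (iii), $\Delta=0$, so $(g^*,M^*)$ is optimal and $\mathcal J^*=\mathcal R^*$. For any other optimum, equality holds in Lemma 1(b). Thus $(h,M)=(h^*,M^*)$ and $Q_g=Q_{h^*,M^*}$, whence $G=G^*$. ∎

The measure $\mu$ spreads the fixed cost of a seat over the times when the fleet is exhausted. A dispatched seat pays $\lambda$ plus the share that falls within its cycle. During a queue the price falls at unit speed, like the declining part of the bottleneck toll of Vickrey (1969).

On a busy line, Theorem 1 reduces the whole problem to a scalar search, however many peaks there are.

**Corollary 1.** Let $M^\circ$ minimize the convex function $\gamma M+\int_0^E Q_{h_0,M}\,dt$ subject to $M\ge 0$ and $Q_{h_0,M}(E)=0$. Let $Z$ be the binding set of $(h_0,M^\circ)$. If $f\ge c/(2\lambda)$ on $(Z+[-T,0])\cap[0,E]$, then the unique optimum of (1) is

$$M^*=M^\circ,\qquad G^*(t)=\min_{j\ge0}\,[H_0(t-jT)+jM^\circ].$$

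**Proof.** The multiplier argument with $h$ fixed at $h_0$ gives a measure satisfying (7a, b). Outside $Z+[-T,0]$ we have $p=\lambda$, so (7c) holds. Inside that set, both sides of (7c) equal $f$. Since $S\subseteq Z$, Theorem 1(iii) applies. ∎

### 3.2. The optimal fleet size

For a set $A$, let $d_A(t)$ be the number of consecutive terms of $t,t+T,t+2T,\dots$ that lie in $A$, starting from the first. Thus $d_S(t)$ counts the successive cycles in which one extra seat, first dispatched at $t$, would meet a queue.

**Theorem 2.** At the solution of (6), $\int_0^E d_S\,dt\le\gamma$. If $E\notin Z$, then also $\gamma\le\int_0^E d_Z\,dt$. If in addition $|Z\setminus S|=0$, then

$$\gamma=\int_0^E d_S(t)\,dt,\qquad p(t)=\lambda+\int_t^{t+T}d_S(s)\,ds. \tag{9}$$

**Proof.** By (7b), $\mu(X)\le|X|+\mu(X+T)$ for Borel sets $X\subseteq(0,E)$, with equality if $X\subseteq S$. Hence, for every Borel set $X$,

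$$\mu(X)\ge\mu(X\cap S)=|X\cap S|+\mu\big((X\cap S)+T\big).$$

Iterating gives $\mu(X)\ge\int_X d_S\,dt$.

Feasibility requires $M^*>0$, so $0\notin Z$. If $E\notin Z$ as well, then (7a) gives

$$\mu(X)=\mu(X\cap Z)\le|X\cap Z|+\mu\big((X\cap Z)+T\big).$$

The shifted sets eventually leave $[0,E]$, so iterating gives $\mu(X)\le\int_X d_Z\,dt$. Take $X=[0,E]$ for the two bounds. If $|Z\setminus S|=0$, then $d_S=d_Z$ a.e., and this function is the density of $\mu$. ∎

The non-degeneracy conditions say that the fleet is not exhausted at closing time, and is almost never exhausted without a queue.

Now consider Fan's setting, with $S=(t_q,t_d)$, $Z=[t_q,t_d]$, and $t_d<E$. The first equation in (9) becomes $\gamma=\sum_{i\ge0}(\mathcal T_q-iT)^+$, which is (3). The second gives

$$p(t)=\lambda+\sum_{i\ge0}\min\{t-t_q+T,\ (\mathcal T_q-iT)^+\},\qquad t\in[t_q-T,t_q]. \tag{10}$$

So the price rises from $\lambda$ to $\lambda+\mathcal T_q$ during the cycle before the queue. Formula (10) should replace the constant $\gamma+I'\lambda$ in (2). Fan's Euler–Lagrange equation treats the derivative with respect to the cumulative vacant seats as zero, although the queueing delay depends on that quantity.

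### 3.3. The limit of exact solutions

Theorem 1 leaves a gap of at most $c\gamma/2$ when the price condition fails. Unless P = NP, no efficient method closes this gap for all inputs.

**Theorem 3.** It is NP-hard to decide whether (1) has a feasible solution whose cost is at most a given bound. This holds even for $E=3T$, $\lambda=1$, and a positive, continuous, piecewise linear $f$ with rational data.

**Proof.** We reduce from Subset Sum (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_m$ and $B$, it asks whether some of the $a_i$ sum to $B$. Put $\Lambda=B+1$. The positive constants $\eta,L,\kappa,\delta,c$ are fixed at the end of the proof.

*Construction.* Divide the cycle $[0,T]$ into slots of two kinds. A *test* is specified by a pair (threshold, length). A *pay slot* has a weight $\omega$ and length $\omega L$. The first slot is a test $(B,\Lambda)$. For $i=1,\dots,m$, it is followed by

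$$\text{pay slot }V_i,\quad\text{test }(B,a_i),\quad\text{test }(B+a_i,\Lambda),\quad\text{pay slot }U_i,\quad\text{test }(B,\Lambda).$$

The weight of $U_i$ is $2i$, and that of $V_i$ is $2(m+1-i)$. A *connector* of length $\eta$ lies between consecutive slots and at each end. The total length defines $T$. The second cycle is divided in the same way.

Call $U_i$ in the first cycle and $V_i$ in the second cycle *active*. Set $f=1/\omega$ on the active slots, and $f=\delta\le1/(2m)$ on all other slots of these two cycles. Define

$$\sigma(\tau)=B+\int_0^\tau[f(s)-f(T+s)]\,ds,\qquad\tau\in[0,T].$$

Choose positive demand masses on the connectors of the two cycles so that:

- $\sigma$ equals the threshold on each test;
- $\sigma=L+2B$ at the start of each pay slot;
- $\sigma(T)=B$.

Then $\sigma\ge2B$ throughout the pay slots. Put $M_0=F(T)+B$, and $f=M_0/T$ on the third cycle. On each connector, take $f$ positive and piecewise linear with the chosen mass, so that $f$ is continuous. We have

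$$F(T+\tau)-F(\tau)=M_0-\sigma(\tau),\qquad F(2T)=2F(T),\qquad F(3T)=3M_0-2B.$$

Let $\gamma=c\gamma'/2$, where $\gamma'=6m+3+T$. For a pair $(h,M)$, write $k=h-f$ and $z=M-M_0$, and define the score

$$Y=\int_0^E\frac{k}{f+k}\,dt-\gamma'z,\qquad\text{so that}\qquad \gamma M+\int_0^E\frac{cf}{2h}\,dt=\gamma M_0+\frac c2(E-Y).$$

Let $C_0$ be the length of the part of $[0,2T]$ outside the active slots and the second-cycle tests. Put

$$Y^*=C_0+(2m+1)(B+\Lambda)+\sum_ia_i.$$

The cost bound is $\mathcal J_0=\gamma M_0+\frac c2\left(E-Y^*+\frac12\right)$.

Let $u_i$ and $v_i$ be the integrals of $k$ over the active $U_i$ and $V_i$. Define

$$D_i=\sum_{j\le i}v_j+\sum_{j>i}u_j\quad(0\le i\le m),\qquad D_i^+=D_i+u_i\quad(1\le i\le m).$$

For $\tau$ in a test, the integral of $k$ over the active slots in $(\tau,T+\tau]$ is one of these numbers. It is $D_0$ for the first test, $D_i^+$ for the two tests between $V_i$ and $U_i$, and $D_i$ for the test after $U_i$. The weights were chosen so that

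$$\sum_i2i\,u_i+\sum_i2(m+1-i)v_i=\sum_iD_i+\sum_iD_i^+. \tag{11}$$

*A cheap schedule gives a subset.* Suppose $\mathcal J(g,M)\le\mathcal J_0$, and take $h$ from Lemma 1(b). Then $Y\ge Y^*-\frac12$. The condition $Q_{h,M}(E)=0$, with $j=1$ and $j=3$ in (4), gives

$$\int_{2T}^{3T}k\,dt\le z,\qquad\int_0^{3T}k\,dt\le2B+3z.$$

So $z\ge0$, and the third cycle adds at most $Tz$ to the score. Since $k/(f+k)\le k/f$, the active slots add at most (11). Every other interval adds at most its length.

On a second-cycle test with associated number $D$, we have $Q_g\ge Q_{h,M}\ge D-\sigma-z$. If $D$ exceeds the threshold by more than $z$, then $k=0$ a.e. on that test. Therefore

$$Y\le C_0+\sum_{i=0}^m\psi_0(D_i)+\sum_{i=1}^m\psi_{a_i}(D_i^+),$$

where

$$\psi_a(D)=D-3z+a\,\mathbf 1[D\le B+z]+\Lambda\,\mathbf 1[D\le B+a+z].$$

For $0\le D\le2B+3z$, checking the three ranges of $D$ gives

$$\psi_a(D)\le B+a+\Lambda-\min\{1,\ \operatorname{dist}(D,\{B,B+a\})\}.$$

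Hence the $2m+1$ distances sum to at most $\frac12$. Let $A$ be the set of $i$ for which $D_i^+$ is nearer to $B+a_i$ than to $B$. Since $u_i=D_i^+-D_i$ and $\sum_iu_i=D_0$, we get $|\sum_{i\in A}a_i-B|\le\frac12$. By integrality, the sum equals $B$.

*A subset gives a cheap schedule.* Suppose $\sum_{i\in A}a_i=B$. Take $u_i=v_i=a_i$ for $i\in A$ and $u_i=v_i=0$ otherwise, spread uniformly over the active slots. Then $D_i=B$ and $D_i^+=B+u_i$. Set $k=\kappa$ on all other slots of the first two cycles, except the second-cycle tests $(B,a_i)$ with $i\in A$. Set $k=0$ elsewhere, and $z=\kappa T$.

In each cycle $H$ increases by at most $M$. So $Q_{h,M}$ vanishes on $[0,T]$ and at $E$. It also vanishes on every second-cycle slot with $k>0$, because $\sigma\ge2B$ on pay slots and $D\le\sigma$ on the tests used. Lemma 1(c) thus gives a schedule with $\mathcal J\le\mathcal R(h,M)$.

An active slot with $\int k=x$ scores $\omega Lx/(L+x)\ge\omega x-\omega x^2/L$. It follows that

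$$Y\ge Y^*-2(5m+2)\eta-\frac{4mB^2}L-\gamma'\kappa T-\frac{2T\delta}\kappa.$$

Choose $\eta,L,\kappa,\delta$, in this order, to make each of the four losses at most $1/16$. The remaining costs are $\lambda H(E)+\int Q_{h,M}\le3M(1+E)$. Choose $c\ge24(M_0+\kappa T)(1+E)$, so that they are at most $c/8$. Then $\mathcal J\le\mathcal J_0$. All the data are independent of $A$ and can be taken rational, of polynomial bit length. ∎

The reduction shows weak NP-hardness only, and it uses buses larger than the whole day's demand. The difficulty is created by the approximation (1c), as Section 4.1 confirms.

### 3.4. Numerical examples

Both examples have a single demand peak, with $T=60$, $c=36$, and $\lambda=4$. Times are in minutes.

*Example 1 (dispatching rate).* Let $E=90$ and $\gamma=24$. Let $f=2$ on $[0,5)$, $f=10$ on $[5,65)$, and $f=8$ on $[65,90]$. Take $\mu$ to be Lebesgue measure on $(60,84)$. Then $p=4+\min\{t,24\}$ on $[0,60]$, $p=88-t$ on $[60,84]$, and $p=4$ afterwards. Formula (7c) gives

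$$h(t)=\frac6{\sqrt{4+t}}\ \text{ on }[0,5),\qquad h=f\ \text{ elsewhere}.$$

With $M=H(60)=562$, the backlog starts at time 60, reaches 38 at time 65, and clears at time 84. Conditions (7) hold and $\Delta=0$, so this is the unique optimum of (1). Its rate falls continuously from 3 to 2 on $[0,5)$. On that interval (2) gives the constant 2 and $h_0$ gives the constant 3, so neither is optimal.

*Example 2 (fleet size).* Let $E=240$ and $\gamma=18$. Let $f=20$ on $[0,10)$, $f=10$ on $[10,190)$, and $f=5$ on $[190,240]$. Corollary 1 applies with $h_0=f$. For $M=600+x$ with $x\ge0$, formula (4) gives

$$Q_{f,M}(t)=\max_{j=1,2,3}\,\big(100-jx-10|t-60j|\big)^+.$$

So we minimize $18x+\frac1{10}\sum_{j=1}^3[(100-jx)^+]^2$, whose derivative vanishes at $x=42$. The single peak produces two queues, one cycle apart, and (9) reads $18=11.6+2\times3.2$. Equation (3) instead asks for a queue of 18 minutes, which gives $x=10$. Table 2 compares the results.

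**Table 2. Results of Example 2, with the best schedule for each fleet size.**

| Fleet-size rule | $M$ | Queue durations | Queueing delay | Cost above optimum |
|---|---|---|---|---|
| Eq. (3) | 610 | 18, 16, 14 | 1940 | 1002 |
| Eq. (9) | 642 | 11.6, 3.2 | 362 | 0 |

## 4. Two extensions

We now drop the continuum approximation. Section 4.1 solves the problem for whole buses, and Section 4.2 compares its optimum with that of Section 3.

### 4.1. Scheduling with whole buses

In this section, $F$ is any nondecreasing right-continuous cumulative demand, and $\lambda=0$ is allowed. A *timetable* $n(t)$ counts the buses dispatched up to time $t$. It is integer-valued, nondecreasing, and right-continuous. Boarding is instantaneous, and each bus takes as many waiting patrons as it can. The number waiting at time $t$ is then

$$W_n(t)=\sup_{s\le t}\,\{F(t)-F(s)-c\,[n(t)-n(s)]\}.$$

For a fleet of $N$ buses, define

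$$C(N)=\inf_n\left\{\lambda c\,n(E)+\int_0^EW_n\,dt\ :\ n(t)-n(t-T)\le N\text{ for all }t,\ W_n(E)=0\right\}, \tag{12}$$

with $C(N)=\infty$ if no timetable is feasible. The whole-bus optimum is $\mathcal J^{\rm bus}=\inf_N\,[c\gamma N+C(N)]$.

Simply allowing fractional $n$ in (12) is too optimistic, since $n=F/c$ produces no waiting at all. The remedy is to round the demand instead. For $\theta\in[0,1)$, let $F_\theta=\lfloor F/c+\theta\rfloor$. For a real, nondecreasing, right-continuous $x(t)$, define

$$\widehat W_x(t)=c\int_0^1\sup_{s\le t}\,\{F_\theta(t)-F_\theta(s)-x(t)+x(s)\}\,d\theta. \tag{13}$$

This is convex in $x$. It splits the patrons cyclically among the seats of a bus, in the spirit of the decomposition of queues with constant service times (Iversen, 1983). We combine it with rounding by a common shift, a standard device in discrete convexity (Hajek, 1985; Murota, 2003).

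**Lemma 2.** Let $n_u=\lfloor x+u\rfloor$ for $u\in[0,1)$. Then $\int_0^1W_{n_u}(t)\,du=\widehat W_x(t)$ for every $t$. In particular, $\widehat W_n=W_n$ for every timetable $n$.

**Proof.** For a bounded function $y$, we have $\sup_s\lfloor y(s)+u\rfloor=\lfloor\sup_sy(s)+u\rfloor$ except for at most one $u\in[0,1)$. Hence

$$\int_0^1\sup_s\,\lfloor y(s)+u\rfloor\,du=\sup_sy(s),$$

and the same holds with infima. Consider

$$q(\theta,u)=F_\theta(t)-n_u(t)+\sup_{s\le t}\,[n_u(s)-F_\theta(s)].$$

Since $n_u-F_\theta=\lfloor x-F_\theta+u\rfloor$, integrating $q$ over $u$ gives the integrand of (13). Since $F_\theta-n_u=\lfloor F/c-n_u+\theta\rfloor$, integrating $q$ over $\theta$ gives $W_{n_u}(t)/c$. Fubini's theorem finishes the proof. ∎

**Theorem 4.**

(i) For every integer $N$, the value $C(N)$ is unchanged if $n$ and $W_n$ in (12) are replaced by $x$ and $\widehat W_x$. The resulting problem is convex.

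(ii) $2C(N)\le C(N-1)+C(N+1)$ for every integer $N\ge 1$.

(iii) Suppose that $c$ is an integer and the demand is a list of $P$ arrival times. Then an optimal fleet size and timetable can be computed in strongly polynomial time, with $O(\log P)$ minimum cost flow computations.

**Proof.** (i) Every feasible timetable is a feasible $x$ of the same cost. Conversely, let $x$ be feasible. Since $N$ is an integer, $x(t)\le x(t-T)+N$ implies the same inequality for every $n_u$. By Lemma 2, $W_{n_u}(E)=0$ for almost every $u$, and the mean cost of $n_u$ equals the cost of $x$. So some feasible timetable costs no more than $x$.

(ii) The average of feasible timetables for $N-1$ and $N+1$ buses is a feasible $x$ for $N$ buses. Apply convexity and (i).

(iii) We first restrict the dispatch times. Take a feasible timetable and delete its empty trips, which leaves at most $P$ trips at times $t_1\le t_2\le\cdots$. The fleet constraint is equivalent to $t_k\ge t_{k-N}+T$. Let $r_k$ be the latest arrival among the patrons carried by trips $1,\dots,k$. Define

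$$t_k'=\max\{r_k,\ t'_{k-N}+T\},$$

omitting the second term if $k\le N$. By induction, the $t_k'$ are nondecreasing and $t_k'\le t_k$. Every patron can keep the same trip, so the new timetable is feasible and no more costly. Each $t_k'$ is an arrival time plus $jT$ for some $0\le j<P$. Let $\tau_1<\dots<\tau_m$ be all such times in $[0,E]$. Then $m\le P^2$.

If $c>P$, we may replace $c$ by $P$ in $W_n$ without changing it. So assume $c\le P$ in the waiting term. For $a=0,\dots,c-1$, put $F_{a,i}=\lfloor(F(\tau_i)+a)/c\rfloor$ and $F_{a,0}=0$. Let $b(i)$ be the last index with $\tau_{b(i)}\le\tau_i-T$, or 0 if there is none. Consider

$$\text{minimize}\quad\lambda c\,x_m+\sum_{i=1}^{m-1}(\tau_{i+1}-\tau_i)\sum_{a=0}^{c-1}(F_{a,i}-x_i+y_{a,i}) \tag{14a}$$

subject to $x_0=y_{a,0}=0$ and, for all $a$ and $1\le i\le m$:

$$x_i\ge x_{i-1},\qquad x_i-x_{b(i)}\le N, \tag{14b}$$

$$y_{a,i}\ge y_{a,i-1},\qquad y_{a,i}\ge x_i-F_{a,i},\qquad y_{a,m}\le x_m-F_{a,m}. \tag{14c}$$

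For given $x$, the least possible choice of $y_{a,i}$ is $\max_{0\le j\le i}(x_j-F_{a,j})$. Since $F$ is integer-valued, $F_\theta(\tau_i)=F_{a,i}$ for $\theta\in[a/c,(a+1)/c)$. So the inner sum in (14a) equals $\widehat W_x$ on $[\tau_i,\tau_{i+1})$, and the last constraint in (14c) says $\widehat W_x(E)=0$. For integer $x$, (14) is therefore (12) on the candidate times.

Every constraint of (14) bounds a difference of two variables by an integer. Hence (14) is the dual of an uncapacitated minimum cost flow problem with $O(cm)$ nodes and arcs. It is infeasible exactly when that network has a negative cycle. Otherwise, an integer optimum is recovered from an optimal flow by a shortest-path computation. The algorithm of Orlin (1993) solves such a problem in $O((cm)^2\log^2(cm))$ operations.

Finally, $N=P$ is feasible, and more buses cannot help. One binary search finds the smallest feasible $N$. By (ii), a second finds the minimizer of $c\gamma N+C(N)$. ∎

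Part (ii) says that each added bus saves no more than the previous one, whatever the demand profile.

Part (iii) also has a meaning in machine scheduling. Take $\lambda=0$, fix $N$, and let $E$ be the last arrival time plus $PT$. Then (14) minimizes in polynomial time the total completion time of equal-length jobs with release dates, on any number of identical batching machines of any capacity. The use of cumulative counts follows Dürr and Hurand (2006), who treated capacity one. Formula (13) is what admits larger capacities.

### 4.2. The accuracy of the continuum solution

We return to the demand of Section 2.

**Theorem 5.** Suppose that $1/f$ has finite total variation $\mathcal V$ on $[0,E]$. Then

$$\mathcal R^*-c\gamma-\frac{c^2\mathcal V}8\ \le\ \mathcal J^{\rm bus}\ \le\ \mathcal R^*+2c\gamma+c\lambda+\frac{c^2\mathcal V}{12}. \tag{15}$$

The upper bound is met, on average over $u\in[0,1)$, by the timetable $\lfloor G^*/c+u\rfloor$ with one extra dispatch at $E$.

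**Proof.** *Lower bound.* Take a feasible timetable $n$ for $N$ buses and delete its empty trips. Let patrons board in order of arrival. Trip $k$ leaves at $t_k$ with $\ell_k\in(0,c]$ patrons, who arrived in an interval $(s_{k-1},s_k]$. These intervals partition $(0,E]$. A bus that is not full takes everyone waiting, so $\ell_k<c$ implies $t_k=s_k$. The total waiting time is thus

$$\sum_k\int_{s_{k-1}}^{s_k}[F(t)-F(s_{k-1})]\,dt+c\sum_k(t_k-s_k). \tag{16}$$

Set $h=cf/\ell_k$ on $(s_{k-1},s_k]$, so that $h\ge f$ and $H(s_k)=kc$. Let $Q=c(\lfloor H/c\rfloor-n)$. Then $Q\ge0$, $Q(E)=0$, and $\int Q$ is the second term of (16). The function $H-Q$ exceeds $cn$ by an amount in $[0,c)$, so it satisfies (1b) with $M=c(N+1)$. By Lemma 1(a), $(h,M)$ is feasible for (6) and $Q_{h,M}\le Q$.

On the $k$th interval, $cf/(2h)=\ell_k/2$. Substitute $v=F(t)-F(s_{k-1})$. The excess of $\int cf/(2h)$ over the $k$th integral in (16) is

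$$\int_0^{\ell_k}\left(\frac{\ell_k}2-v\right)\frac{dv}{f}\le\frac{\ell_k^2}8\left(\sup\frac1f-\inf\frac1f\right),$$

with the extrema taken over that interval. These excesses sum to at most $c^2\mathcal V/8$. Since $H(E)=c\,n(E)$, $\mathcal R(h,M)$ exceeds the total cost of the timetable by at most $c\gamma+c^2\mathcal V/8$.

*Upper bound.* We drop the asterisks and write $Q=H-G$. The stated timetable needs at most $\lceil M/c\rceil+1\le M/c+2$ buses, and makes $G(E)/c+1$ trips on average. For $s<E$, the seats it dispatches in $(s,E]$ number at least

$$G(E)-G(s)\ge H(E)-H(s)\ge F(E)-F(s).$$

So it serves everyone. By Lemma 2, its mean waiting time is $\int\widehat W_{G/c}\,dt$. Since $G(s)\le H(s)$ and $G(t)=H(t)-Q(t)$, formula (13) gives

$$\widehat W_{G/c}\le Q+\widehat W_{H/c}.$$

The timetable $\lfloor H/c+u\rfloor$ never leaves a patron behind, because $h\ge f$. A patron who arrives at $s$ is therefore still waiting at $t\ge s$ for a fraction $(1-[H(t)-H(s)]/c)^+$ of the values of $u$. Regard $\rho=f/h\le1$ and $\varphi=1/f$ as functions of $\xi=H(t)$, so that $dt=\rho\varphi\,d\xi$ and $f\,dt=\rho\,d\xi$. Lemma 2 gives

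$$\int_0^E\widehat W_{H/c}\,dt=\int_0^c\left(1-\frac yc\right)\int_{y\le\xi\le H(E)}\rho(\xi-y)\rho(\xi)\varphi(\xi)\,d\xi\,dy.$$

The inner integrand is at most

$$\tfrac12\rho(\xi)^2\varphi(\xi)+\tfrac12\rho(\xi-y)^2\varphi(\xi-y)+\tfrac12|\varphi(\xi)-\varphi(\xi-y)|.$$

So the inner integral is at most $\int_0^E\rho\,dt+y\mathcal V/2$. Integrating over $y$ yields

$$\int_0^E\widehat W_{H/c}\,dt\le\int_0^E\frac{cf}{2h}\,dt+\frac{c^2\mathcal V}{12}.$$

Adding the fleet, operating, and backlog costs proves the claim. ∎

The rounded schedule is thus, on average, within $3c\gamma+c\lambda+5c^2\mathcal V/24$ of the best whole-bus solution. This holds whether or not the price condition of Theorem 1 is met. By (8), Hurdle's value $\mathcal J^*$ also differs from $\mathcal J^{\rm bus}$ by at most the cost of a few buses plus a term for the variation of demand. The number of trips does not enter these bounds.

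## 5. Conclusions

This paper treats Hurdle's problem without assuming a queue pattern. A convex relaxation yields a seat price, which determines the dispatching rate through a square-root rule. The schedule is globally optimal under a price condition during queues, and is always within half the fixed cost of one bus. Fan's fleet-size equation is recovered when there is one queue, while his dispatching formula needs the time-varying price (10).

The exact solution of the continuum model is NP-hard in general. The whole-bus problem that it approximates has an exact convex formulation, and is solvable in strongly polynomial time for a list of patrons.

Several limitations remain. We do not solve (1) exactly when the price condition fails, and we do not know whether that case is hard for realistic bus sizes. The algorithm of Theorem 4 is polynomial in the number of patrons, not in its logarithm. Loading times, mixed-size buses, and lines on which seats are reused between stops are not covered.
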